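\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\beq}{\begin{equation}}
\newcommand{\eeq}{\end{equation}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{A short proof of the consistency of bulk eigenvalue matching analysis in the spiked covariance model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bulk eigenvalue matching analysis (BEMA) estimates the number $K$ of spiked eigenvalues of a large covariance matrix. Ke, Ma and Lin, who introduced it, showed that it is consistent in the standard spiked model when the spikes exceed the phase transition point by much more than $n^{-1/3}$. Their argument rests on eigenvalue rigidity, eigenvalue sticking and sharp bounds for outliers. We give a short proof that quotes none of these results, no local law, and no Tracy--Widom limit theorem. It consists of one second moment computation and one stopped martingale, and its only probabilistic input is the classical moment inequality for quadratic forms. The proof covers non-identically distributed entries, arbitrary eigenvectors, the centered sample covariance matrix and every limiting aspect ratio, and it loses no factor $n^{\epsilon}$ or $\log n$ in the condition on the spikes. We also show that this condition is necessary for the consistency of BEMA.
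\end{abstract}

\section{Introduction}

The spiked covariance model \citep{Johnstone} describes high-dimensional data by a few strong directions on top of noise, and the first task in using it is to count these directions. We consider its standard form, in which independent vectors $X_1,\ldots,X_n\in\mathbb{R}^p$ have the covariance matrix
\beq\label{model}
\Sigma=\sum_{k=1}^K\mu_k\xi_k\xi_k^\top+\sigma^2I_p,\qquad \mu_1\geq\cdots\geq\mu_K>0,
\eeq
with orthonormal $\xi_1,\ldots,\xi_K$. The number $K$ is fixed and $\gamma_n=p/n\to\gamma\in(0,\infty)$. Let $\hat\lambda_1\geq\hat\lambda_2\geq\cdots$ be the eigenvalues of $S=n^{-1}\sum_i(X_i-\bar X)(X_i-\bar X)^\top$.

The BEMA estimator $\hat K$ of \citet{KML} fits $\sigma^2$ to the middle of the spectrum of $S$, and then counts the eigenvalues that lie clearly above the fitted spectral edge. The main theorem of that paper (Theorem~2 there) says that $\Pb\{\hat K=K\}\to1$ if $\mu_K/\sigma^2$ exceeds the transition point of \citet{BBP} by $\tau_n\gg n^{-1/3}$. A proof needs three facts. The error in $\sigma^2$ is $O_\Pb(n^{-2/3})$; the eigenvalue $\hat\lambda_{K+1}$ exceeds the edge by at most $O_\Pb(n^{-2/3})$; and $\hat\lambda_K$ exceeds it by at least a multiple of $(\tau_n\wedge1)^2$.

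There are three lines of work that provide facts of this kind. The first, used by \citet{KML}, is based on high-probability local laws. They quote the rigidity theorem of \citet{PY}, and the outlier and sticking theorems of \citet{BKYY}, which in turn depend on the isotropic local law of \citet{BEKYY}. The deduction from these theorems is brief, but the theorems themselves require long expansions of moments of arbitrarily high order. They also hold only up to factors $n^\epsilon$, so that by themselves they reach only $\tau_n\geq n^{-1/3+\epsilon}$.

The second line removes such factors by working with moments throughout. \citet{CMS} did this for Wigner matrices, and \citet{KM} adapted their expansion to sample covariance matrices. These estimates concern the trace of the resolvent, which does not determine the effect of a spike in a general direction.

The third line is dynamical: the matrix evolves while the spectral parameter follows a characteristic curve \citep{vSW}. Building on \citet{FMPW}, \citet{MM} proved the anisotropic local law in this way, using an Ornstein--Uhlenbeck flow and a comparison step. \citet{MYZ} used a resampling flow, and their argument is the closest one to our treatment of the spikes. These recent results allow far more general data than we do. Their proofs are long, and their local laws again carry factors $n^\epsilon$.

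Our starting point is that consistency is only a statement about convergence in probability, so second moments should be enough. We bound in $L^2$ the amount by which the empirical Stieltjes transform fails to solve the Marchenko--Pastur equation (Lemma~\ref{lem:moment}). No more than two columns of the data are ever removed in this computation. The bound gives the first fact by integration and the second by Chebyshev's inequality. For the third fact, we reveal the $p$ variables one at a time and move the spectral parameter along a straight line, which makes the relevant quadratic form almost a martingale (Lemma~\ref{lem:spike}). We need this form at a single complex point only. Because we reveal variables and not observations, the centering in $S$ requires no separate argument.

Section~\ref{sec:BEMA} recalls the estimator. Section~\ref{sec:theory} states the theorems and the three lemmas behind them, and Section~\ref{sec:discussion} discusses the scope of the argument. The Appendix contains all proofs.

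\section{BEMA for the standard spiked covariance model}\label{sec:BEMA}

We use the following normalization of the Marchenko--Pastur (MP) law.

\begin{definition}\label{def:MP}
For $\phi>0$, put $h_\pm=(1\pm\sqrt\phi)^2$. The probability measure $\nu_\phi$ has an atom of mass $(1-\phi)_+$ at $0$ and the density $(2\pi x)^{-1}\sqrt{(x-h_-)(h_+-x)}$ on $[h_-,h_+]$.
\end{definition}

\noindent
For $\im z>0$, its Stieltjes transform $m=\int(x-z)^{-1}d\nu_\phi(x)$ satisfies \citep{MP}
\beq\label{MPeq}
z=-\frac1m+\frac{\phi}{1+m},\qquad\mbox{that is,}\qquad zm^2+(z+1-\phi)m+1=0.
\eeq
Unless another value is specified, we take $\phi=\gamma_n$. Let $\tilde p=n\wedge p$. For $1\leq k\leq\tilde p$, define $q_k\in[h_-,h_+]$ by $\nu_{\gamma_n}((q_k,\infty))=k/n$. This is the upper $(k/\tilde p)$-quantile of the MP law with its atom removed. Let $t_{1-\beta}$ be the $(1-\beta)$-quantile of the Tracy--Widom distribution. All we need to know about it is that $t_{1-\beta}\to\infty$ as $\beta\to0$.

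\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
{\bf Algorithm 1} \citep{KML}.

{\it Input}: $\hat\lambda_1,\ldots,\hat\lambda_{\tilde p}$, $\alpha\in(0,1/2)$ and $\beta\in(0,1)$.

\smallskip
Step 1: With ${\cal B}=\{k:\alpha\tilde p\leq k\leq(1-\alpha)\tilde p\}$, put $\hat\sigma^2=\sum_{k\in\cal B}q_k\hat\lambda_k\big/\sum_{k\in\cal B}q_k^2$.

\smallskip
Step 2: Return $\hat K=\#\{k:\hat\lambda_k>\hat T\}$, where
\[
\hat T=\hat\sigma^2\Bigl[h_++t_{1-\beta}\,n^{-2/3}\gamma_n^{-1/6}(1+\sqrt{\gamma_n})^{4/3}\Bigr].
\]
}}

\section{Theoretical properties}\label{sec:theory}

The assumptions are those of \citet{KML}.

\begin{assumption}\label{A1}
$X_i=\Sigma^{1/2}Y_i$, where $\Sigma$ is given by \eqref{model} and the entries of the $n\times p$ matrix $Y=[Y_1,\ldots,Y_n]^\top$ are independent real variables with mean $0$ and variance $1$.
\end{assumption}

\begin{assumption}\label{A2}
For every $r\geq1$, the $r$th absolute moments of the entries of $Y$ are bounded by a constant $C_r$ that does not depend on $n$.
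\end{assumption}

The $\mu_k$ and $\xi_k$ may depend on $n$, and the $\mu_k$ may coincide or diverge. We write $\|\cdot\|_r$ for the $L^r$ norm of a random variable, $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The notation $a\lesssim b$ means that $a\leq Cb$ for large $n$, where $C$ depends only on fixed parameters, and $a\asymp b$ means $a\lesssim b\lesssim a$.

\subsection{The standard spiked covariance model}

\begin{theorem}[Estimation error of $\hat\sigma^2$]\label{thm:sigma}
Let Assumptions~\ref{A1}--\ref{A2} hold, let $K$ and $\alpha$ be fixed, and let $\gamma_n\to\gamma\in(0,\infty)$. Then $\hat\sigma^2/\sigma^2=1+O_\Pb(n^{-1+\epsilon})$ for every $\epsilon>0$.
\end{theorem}

\begin{theorem}[Consistency of $\hat K$]\label{thm:K}
In the setting of Theorem~\ref{thm:sigma}, let $K\geq1$ and
\[
\mu_K\geq\sigma^2(\sqrt{\gamma_n}+\tau_n),\qquad\tau_n\gg n^{-1/3}.
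\]
If $\beta\to0$ so slowly that $t_{1-\beta}\ll n^{2/3}(\tau_n\wedge1)^2$, then $\Pb\{\hat K=K\}\to1$.
\end{theorem}

This is Theorem~2 of \citet{KML}, and the range of $\beta$ is the one specified in their proof. There is one difference in wording. Their statement has $\sqrt\gamma$ in the condition on $\mu_K$, whereas their proof computes with $\sqrt{\gamma_n}$. The choice is immaterial if $\gamma_n-\gamma=o(\tau_n)$, for instance if $\tau_n$ is constant or $\gamma_n=\gamma+O(n^{-1/3})$. In general $\gamma_n$ is the right quantity, as the following converse shows.

\begin{proposition}[Necessity of the condition on $\mu_K$]\label{prop}
In the setting of Theorem~\ref{thm:sigma}, let $K\geq1$ and let $\beta\to0$ at any rate. Along any subsequence on which $n^{1/3}(\mu_K/\sigma^2-\sqrt{\gamma_n})$ is bounded above, $\Pb\{\hat K<K\}\to1$.
\end{proposition}

Theorem~\ref{thm:K} therefore covers every sequence of models for which Algorithm~1 is consistent with some $\beta\to0$. The statement with $\sqrt\gamma$, read literally, fails for example when $\mu_K/\sigma^2=\sqrt\gamma+n^{-1/4}\leq\sqrt{\gamma_n}$.

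\subsection{The null model}\label{sec:null}

Rescaling the data changes neither $\hat K$ nor $\hat\sigma^2/\sigma^2$, so from now on $\sigma=1$. Let $\Pi=I_n-n^{-1}{\bf 1}{\bf 1}^\top$, and let $x_1,\ldots,x_p\in\mathbb{R}^n$ be the columns of $n^{-1/2}\Pi Y$. They are independent, with mean $0$ and covariance $\Pi/n$. For $v\in\mathbb{R}^p$, put $s(v)=\sum_av_ax_a$. The nonzero eigenvalues of $S$ are those of
\beq\label{B}
B=\frac1n\Pi Y\Sigma Y^\top\Pi=A+\sum_{k=1}^K\mu_k\,s(\xi_k)s(\xi_k)^\top,\qquad\mbox{where}\quad A=\sum_{a=1}^px_ax_a^\top.
\eeq
It thus suffices to study the null matrix $A$. We do so using one textbook inequality \citep[Lemma~B.26]{BS}: if $y$ is a column of $Y$, $M$ is a deterministic complex matrix and $r\geq2$ is fixed, then $\|y^\top My-\tr M\|_r\lesssim\|M\|_F$. Applied to $\Pi M\Pi$, it gives
\beq\label{QF}
\bigl\|x_a^\top Mx_a-n^{-1}\tr(\Pi M)\bigr\|_r\lesssim n^{-1}\|M\|_F,\qquad
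\bigl\|x_a^\top Mx_a\bigr\|_r\lesssim n^{-1}\tr M\quad\mbox{if }M\succeq0.
\eeq

We write $z=E+\ii\eta$ with $\eta>0$. The second root of the quadratic equation \eqref{MPeq} is $m'=1/(zm)$. Its discriminant is $(z-h_-)(z-h_+)$, and $zm=-1+\phi m/(1+m)$. Hence
\beq\label{roots}
\delta:=|m-m'|=\frac{\sqrt{|z-h_-||z-h_+|}}{|z|},\qquad \im m'=-\frac{\phi\im m}{|zm|^2|1+m|^2}<0.
\eeq
Any $w\in\mathbb{C}$ is at distance at least $\delta/2$ from one of the two roots, and so it is within $2|(w-m)(w-m')|/\delta$ of the other. Neither root has imaginary part larger than $\im m$. Therefore
\beq\label{stab}
\im w\leq\im m+2|R|/\delta,\qquad\mbox{where}\quad R=(w-m)(w-m').
\eeq

Our basic estimate bounds $R$ when $w$ is an empirical Stieltjes transform. For a deterministic set $J\subset\{1,\ldots,p\}$ and $a\in J$, put
\[
A_J=\sum_{b\in J}x_bx_b^\top,\qquad w=\frac1n\tr(A_J-z)^{-1},\qquad g_a=\frac1{1+x_a^\top(A_{J\setminus\{a\}}-z)^{-1}x_a}.
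\]

\begin{lemma}[Second moment bound]\label{lem:moment}
Fix $c_0\in(0,1/3)$. There is a constant $C_0$ such that, uniformly over $\phi=|J|/n\geq c_0$, $E\in[c_0,n^3]$ and $\eta\in[n^{c_0-1},n^3]$ with $n\eta\delta\geq C_0$,
\[
\|R\|_2\lesssim\frac{\im m}{n\eta},\qquad\|w-m\|_2\lesssim\frac1{n\eta},\qquad\|(1+m)g_a-1\|_2\lesssim\sqrt{\frac{\im m}{n\eta}}+\frac1{n\eta}.
\]
\end{lemma}

Beyond the spectral edge $\im m$ is small, and the first bound is then strong enough to rule out a single eigenvalue.

\begin{lemma}[The largest null eigenvalue]\label{lem:edge}
Uniformly in $x\geq1$, we have $\Pb\{\lambda_1(A)\geq h_++xn^{-2/3}\}\lesssim x^{-1}+n^{-1}$.
\end{lemma}

The last lemma evaluates the resolvent of $A$ in the directions of the spikes, at one point near the edge.

\begin{lemma}[The directions of the spikes]\label{lem:spike}
Let $n^{-1/3}\ll\tau\leq1$, and put
\beq\label{point}
\omega=\sqrt{\gamma_n}+\frac{(2+\ii)\tau}4,\qquad z=(1+\omega)\Bigl(1+\frac{\gamma_n}\omega\Bigr)=h_++\frac{(3+4\ii)\tau^2}{16\,\omega}.
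\eeq
For any deterministic unit vectors $\xi,\xi'\in\mathbb{R}^p$,
\[
s(\xi)^\top(A-z)^{-1}s(\xi')+\omega^{-1}\xi^\top\xi'=O_\Pb\bigl((n\tau)^{-1/2}\bigr)=o_\Pb(\tau).
\]
\end{lemma}

{\bf Remark {\it (Connection to local laws)}}. The ingredients of Lemma~\ref{lem:moment} are known. The cancellation in Step~3 of its proof is the second moment case of fluctuation averaging \citep{EYY,BGK}. Descending in $\eta$ by constant factors appears in \citet{CMS} and \citet{BKY}. The former paper also observes that a bound such as \eqref{stab} requires no choice between the two roots. A sum over a grid of mesh $n^{-2/3}$, as in the proof of Lemma~\ref{lem:edge}, is used by \citet[Lemma~5.1]{MFM}, who credit it to Bourgade and Huang. The inversion formula in the proof of Theorem~\ref{thm:sigma} is a form of that of \citet{Pleijel}; see \citet{ES} for its use with random matrices.

{\bf Remark {\it (Connection to characteristics)}}. Adding rank-one terms successively and following characteristics goes back to \citet{MP}. A real spectral parameter is moved at each rank-one update in the barrier method \citep{SV}, and martingales along characteristics are central to \citet{vSW} and \citet{MYZ}. Up to a factor $n^\epsilon$, Lemma~\ref{lem:spike} is an instance of the isotropic local law \citep{BEKYY,BKYY}. What we add is a short proof, without that factor, of the one instance that BEMA needs.

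\section{Discussion}\label{sec:discussion}

The consistency of BEMA follows from \eqref{QF}, the Sherman--Morrison formula and the min-max principle. The saving over the earlier proof comes from asking for less at each step. Bulk eigenvalues are compared with quantiles on average and not individually, so interlacing replaces sticking. Outliers are only bounded from below, so $K$ test vectors replace the analysis of their locations. Error probabilities need only tend to zero, so no high moments are expanded.

The price is that we obtain weaker probability bounds. In particular, Theorem~\ref{thm:sigma} gives the rate $n^{-1+\epsilon}$ in probability, while the corresponding bound of \citet{KML} is stated with a failure probability smaller than any power of $n$. Theorem~\ref{thm:K} does not need that refinement. We have not treated their extension to residual variances drawn from a truncated Gamma distribution, for which the analogue of \eqref{MPeq} is no longer quadratic.

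\section*{Appendix}
\appendix
\section{Proofs}

Whenever Lemma~\ref{lem:moment} is applied, $c_0$ is a sufficiently small constant.

\subsection{Proof of Theorem~\ref{thm:sigma}}

We may assume $\epsilon<1$. Put $\eta=n^{-1+\epsilon}$. For real $u$,
\[
1\{u>0\}=\frac12+\frac1\pi\Bigl(\arctan u+\frac u{1+u^2}\Bigr)+O\Bigl(\frac1{1+u^2}\Bigr).
\]
Take $u=(x-E)/\eta$, so that $\arctan u=\int_\eta^\infty\re\,(x-E-\ii y)^{-1}dy$, and integrate in $x$. For a compactly supported probability measure $\rho$ with Stieltjes transform $m_\rho$, we get
\beq\label{pleijel}
\rho((E,\infty))=\frac12+\frac1\pi\int_\eta^\infty\re m_\rho(E+\ii y)\,dy+O\bigl(\eta\,|m_\rho(E+\ii\eta)|\bigr).
\eeq
The part $y\geq n$ of the integral is at most $n^{-1}\int|x-E|\,d\rho(x)$ in absolute value.

Let $I$ be the interval between the $\alpha/2$ and $1-\alpha/2$ quantiles of $\nu_\gamma$ conditioned on $(0,\infty)$. For $E\in I$ and $z=E+\ii y$, we have $|m|\lesssim1$ by \eqref{MPeq} and $\delta\gtrsim1$ by \eqref{roots}. So Lemma~\ref{lem:moment}, with $J=\{1,\ldots,p\}$, gives $\|w-m\|_2\lesssim1/(ny)$ for $\eta\leq y\leq n$. Apply \eqref{pleijel} to the spectral distribution of $A$ and to $\nu_{\gamma_n}$, and subtract. Since $\Ex\tr A\leq p$,
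\[
\Ex\bigl|\#\{k:\lambda_k(A)>E\}-n\nu_{\gamma_n}((E,\infty))\bigr|\lesssim\log n+n\eta\lesssim n^\epsilon.
\]
Let $\hat N(E)=\#\{k:\hat\lambda_k>E\}$ and $N(E)=\#\{k:q_k>E\}$. By \eqref{B} and interlacing, $\hat N(E)$ is within $K$ of the first term on the left, and $N(E)$ is within $1$ of the second. Thus
\beq\label{count}
\sup_{E\in I}\Ex|\hat N(E)-N(E)|\lesssim n^\epsilon.
\eeq

For large $n$, all $q_k$ with $k\in\cal B$ lie in $I$. By \eqref{count} at the two endpoints of $I$, so do all $\hat\lambda_k$ with $k\in\cal B$, with probability $1-o(1)$. Both sequences are monotone, so on this event
\[
|\hat\sigma^2-1|\lesssim\frac1n\sum_{k\in\cal B}|\hat\lambda_k-q_k|
=\frac1n\int_I\sum_{k\in\cal B}\bigl|1\{\hat\lambda_k>E\}-1\{q_k>E\}\bigr|\,dE
\leq\frac1n\int_I|\hat N-N|\,dE.
\]
The claim follows from \eqref{count} and Markov's inequality. \qed

\subsection{Proof of Theorem~\ref{thm:K}}

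Put $\tau=\tau_n\wedge1$. Since $t_{1-\beta}\to\infty$, Theorem~\ref{thm:sigma} with $\epsilon=1/3$ shows that, with probability $1-o(1)$,
\beq\label{threshold}
\hat T-h_+\asymp t_{1-\beta}\,n^{-2/3}.
\eeq

First, \eqref{B} and interlacing give $\hat\lambda_{K+1}\leq\lambda_1(A)$. By Lemma~\ref{lem:edge} and \eqref{threshold}, $\Pb\{\hat K\leq K\}\to1$.

Next, let $z=E+\ii\eta$ be the point \eqref{point}. Then $E-h_+\asymp\tau^2\gg t_{1-\beta}n^{-2/3}$, so it remains to show that $\hat\lambda_K>E$ with probability $1-o(1)$. Let $U=[s(\xi_1),\ldots,s(\xi_K)]$. By Lemma~\ref{lem:spike},
\[
M:=U^\top(A-z)^{-1}U=-\omega^{-1}I_K+o_\Pb(\tau).
\]
For $y\in\mathbb{C}^K$, take the test vector $u=(A-z)^{-1}Uy$. It satisfies $U^\top u=My$ and $u^*(A-E)u=\re\,[u^*(A-z)u]=\re\,(y^*My)$. Since $B\succeq A+(\sqrt{\gamma_n}+\tau)UU^\top$,
\begin{align*}
u^*(B-E)u&\geq\re\,(y^*My)+(\sqrt{\gamma_n}+\tau)|My|^2\\
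&=\Bigl[\frac{\sqrt{\gamma_n}+\tau-\re\omega}{|\omega|^2}+o_\Pb(\tau)\Bigr]|y|^2=\Bigl[\frac\tau{2|\omega|^2}+o_\Pb(\tau)\Bigr]|y|^2,
\end{align*}
uniformly in $y$. With probability $1-o(1)$ this is positive for all $y\neq0$. The vectors $u$ then form a $K$-dimensional space on which $B-E$ is positive definite, and the min-max principle gives $\hat\lambda_K>E$. \qed

\subsection{Proof of Lemma~\ref{lem:moment}}

Let $G=(A_J-z)^{-1}$. A superscript $(a)$ or $(ab)$ means that these indices are removed from $J$, and $\Ex_a$ is the expectation over $x_a$. Put
\[
Q_a=x_a^\top G^{(a)}x_a,\qquad Z_a=Q_a-\Ex_aQ_a,\qquad\varepsilon_a=Q_a-w,\qquad D_a=n^{-1}\|G-G^{(a)}\|_F.
\]
The Sherman--Morrison formula reads $G=G^{(a)}-g_aG^{(a)}x_ax_a^\top G^{(a)}$, and it implies $x_a^\top Gx_a=g_aQ_a=1-g_a$. Together with $G^*G=\eta^{-1}\im G$, it gives
\beq\label{ward}
\frac{\|G\|_F^2}{n^2}=\frac{\im w}{n\eta},\qquad|w-w^{(a)}|\leq D_a=\frac{|g_a|\,|G^{(a)}x_a|^2}n=\frac{|g_a|\im Q_a}{n\eta}\leq\frac1{n\eta}.
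\eeq
Since $G^{(a)}{\bf 1}=-{\bf 1}/z$, we have $\Ex_aQ_a=w^{(a)}+1/(nz)$, and so
\beq\label{eps}
\varepsilon_a=Z_a+(w^{(a)}-w)+\frac1{nz}.
\eeq
Finally, $1+zw=n^{-1}\tr(A_JG)=n^{-1}\sum_{a\in J}g_aQ_a$. Multiplying by $1+w$ and subtracting $\phi w$ yields
\beq\label{main}
zR=(1+w)(zw+1-\phi)+\phi=\frac1n\sum_{a\in J}g_a\varepsilon_a.
\eeq

\medskip\noindent
{\it Step 1: The denominators.} Call an event negligible if its probability is $O(n^{-d})$ for every $d$. We claim that, outside a negligible event,
\beq\label{denom}
|1+w|\gtrsim1,\qquad\max_a|g_a|\lesssim1.
\eeq
Let $z_l=E+\ii2^l\eta$ for $0\leq l\leq L$, where $L\geq0$ is the least integer with $2^L\eta\geq2$. Apply \eqref{QF} conditionally with large $r$, and use Markov's inequality. Outside a negligible event, $|Z_a|\leq n^{-c_0/4}(\im w^{(a)})^{1/2}$ for all $a$ and at all these points. By \eqref{ward} and \eqref{eps}, we then have $\max_a|\varepsilon_a|\leq o(1)(1+|w|)$ at all these points.

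Write $f=1+w$, and let $c_1\in(0,1/2)$ be a constant to be chosen. At any $z_l$ where $|f|\geq c_1/2$, we get $|\varepsilon_a|\leq|f|/3$ for large $n$. As $g_a=1/(f+\varepsilon_a)$, it follows that $|g_a|\leq3/c_1$ and $|g_a\varepsilon_a|\leq1/2$. Then \eqref{main} gives
\beq\label{gap}
\phi/2\leq|f|\,|zw+1-\phi|\leq3\phi/2.
\eeq
Choose a constant $r_0$ so large that the upper bound in \eqref{gap} fails whenever $|z|\geq r_0$ and $1/4\leq|f|<1/2$. Then choose $c_1$ so small that the lower bound fails whenever $|z|<r_0$ and $|f|<c_1$.

We have $|f(z_L)|\geq1/2$, because $|w(z)|\leq1/\im z$. Also $|f'(z)|\leq\im f(z)/\im z\leq|f(z)|/\im z$, so $|f(z_l)|\geq|f(z_{l+1})|/2$. Downward induction on $l$ now shows that $|f(z_l)|\geq1/2$ as long as $|z_l|\geq r_0$, and that $|f(z_l)|\geq c_1$ afterwards. This proves \eqref{denom}. The same argument applies to $J\setminus\{a\}$.

\medskip\noindent
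{\it Step 2: Removing one or two columns.} Define the number $\psi>0$ by
\beq\label{psi}
\psi^2=\frac{\im m+\|\im w\|_2}{n\eta}\gtrsim\frac1{n|z|^2}\gtrsim n^{-7},
\eeq
where the lower bound uses $\im m\gtrsim\eta/|z|^2$. All resolvents have norm at most $n$, and $|g_a|\leq1+n|x_a|^2$. By the Cauchy--Schwarz inequality, negligible events therefore contribute $O(n^{-7})=O(\psi^2)$ to the $L^2$ norms below. So \eqref{QF}, \eqref{ward} and \eqref{denom} give
\[
\|D_a\|_2\lesssim\frac{\|\im w^{(a)}\|_2}{n\eta}+\psi^2\lesssim\psi^2+\frac{\|D_a\|_2}{n\eta}.
\]
Since $n\eta\to\infty$, both $\|D_a\|_2$ and $\|\im w^{(a)}\|_2/(n\eta)$ are $O(\psi^2)$. Repeating the argument for $J\setminus\{a\}$, we find that $D_{ab}=n^{-1}\|G^{(a)}-G^{(ab)}\|_F$ obeys the same bound. With \eqref{QF}, \eqref{eps} and $D_a\leq1$, we obtain
\beq\label{sizes}
\|D_a\|_2+\|D_{ab}\|_2\lesssim\psi^2,\qquad\|Z_a\|_4+\|\varepsilon_a\|_4\lesssim\psi.
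\eeq

\medskip\noindent
{\it Step 3: Averaging.} For $a\neq b$, let $Z_a^{(b)}=(1-\Ex_a)\,x_a^\top G^{(ab)}x_a$. This variable does not depend on $x_b$, and $\Ex_aZ_a^{(b)}=\Ex_aZ_a=0$. Hence
\[
\Ex\bigl[Z_a\overline{Z_b}\bigr]=\Ex\Bigl[\bigl(Z_a-Z_a^{(b)}\bigr)\overline{\bigl(Z_b-Z_b^{(a)}\bigr)}\Bigr]=O(\psi^4),
\]
because $\|Z_a-Z_a^{(b)}\|_2\lesssim\|D_{ab}\|_2$ by \eqref{QF}. It follows that $\|n^{-1}\sum_aZ_a\|_2\lesssim\psi^2+\psi/\sqrt n$. Now substitute the identity
\[
g_a\varepsilon_a=\frac{\varepsilon_a-g_a\varepsilon_a^2}{1+w}
\]
into \eqref{main}. By \eqref{eps}, \eqref{denom}, \eqref{sizes} and \eqref{psi},
\beq\label{Rbound}
\|R\|_2\lesssim\psi^2+\frac\psi{\sqrt n\,|z|}+\frac1{n|z|^2}\lesssim\psi^2.
\eeq

\medskip\noindent
{\it Step 4: Closing the estimate.} By \eqref{stab} and \eqref{Rbound},
\[
\psi^2\leq\frac{2\im m}{n\eta}+\frac{C\psi^2}{n\eta\delta}.
\]
With $C_0=2C$ we get $\psi^2\leq4\im m/(n\eta)$, which proves the first bound.

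Since $|z|\geq c_0$, $m$ is a root of a monic quadratic with bounded coefficients, and $|m|\leq2/|z|$ when $|z|\geq2h_+$. So $m$ and $zm$ are bounded, and \eqref{roots} gives $|w-m'|\geq-\im m'\gtrsim\im m$. The second bound thus follows from the first. The third follows from $(1+m)g_a-1=-g_a(\varepsilon_a+w-m)$, together with \eqref{denom} and \eqref{sizes}. \qed

\subsection{Proof of Lemma~\ref{lem:edge}}

Let $J=\{1,\ldots,p\}$ and $\eta=n^{-2/3}$. For an integer $j\geq1$ with $\kappa:=j\eta\leq n^2$, take $z=h_++\kappa+\ii\eta$. By \eqref{roots}, $\delta\gtrsim\sqrt\kappa\wedge1$. The MP density vanishes like a square root at $h_+$, so
\[
\im m\leq\eta\int\frac{d\nu_{\gamma_n}(t)}{(h_++\kappa-t)^2}\lesssim\eta\,(\kappa^{-1/2}\wedge\kappa^{-2}).
\]
Consequently,
\[
n\eta\delta\gtrsim\sqrt j\wedge n^{1/3},\qquad n\eta\im m\lesssim j^{-1/2},\qquad\im m/\delta\lesssim1/j.
\]
For $j$ larger than a constant, Lemma~\ref{lem:moment} applies and $\im m\leq1/(4n\eta)$. An eigenvalue of $A$ in $[h_++j\eta,\,h_++(j+1)\eta]$ forces $\im w\geq1/(2n\eta)$, and hence $|R|\geq\delta/(8n\eta)$ by \eqref{stab}. By Chebyshev's inequality, this has probability at most
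\[
\bigl(8n\eta\|R\|_2/\delta\bigr)^2\lesssim(\im m/\delta)^2\lesssim j^{-2}.
\]
We may assume that $x$ is large. Sum over $j\geq\lfloor x\rfloor$, and add $\Pb\{\lambda_1(A)>n^2\}\leq n^{-2}\,\Ex\tr A\lesssim n^{-1}$. \qed

\subsection{Proof of Lemma~\ref{lem:spike}}

The expression to be bounded is a symmetric bilinear form in $(\xi,\xi')$. Split the coordinates into three blocks of size at least $k_0=\lfloor p/3\rfloor$, and decompose $\xi$ and $\xi'$ accordingly. By polarization, it suffices to evaluate the form at $(v,v)$, where $|v|\leq1$ and $v$ vanishes on one block. After relabeling the columns, $v_a=0$ for $a\leq k_0$.

\medskip\noindent
{\it Step 1: The path.} Put
\[
m=-\frac1{1+\omega},\qquad g_*=\frac1{1+m}=1+\frac1\omega,\qquad z_k=-\frac1m+\frac kn\,g_*,\qquad\psi_k=(n\tau+p-k)^{-1/2}.
\]
Then $z_p=z$, $\re z_k\geq1$ and $\im m\asymp\tau$. The imaginary parts
\[
\eta_k=\im z_k=\frac{\im\omega}{|\omega|^2}\Bigl(|\omega|^2-\frac kn\Bigr)\asymp\frac\tau{n\psi_k^2}
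\]
decrease in $k$ and are at least of order $\tau^2$. Since $\psi_k\leq(n\tau)^{-1/2}\ll\tau$, we also have $1/(n\eta_k)\lesssim\psi_k$.

By \eqref{MPeq} and \eqref{roots}, the Stieltjes transform of $\nu_{k/n}$ at $z_k$ equals this same $m$ for every $k$. The corresponding $\delta$ satisfies $n\eta_k\delta\geq n\eta_k\im m\gtrsim n\tau^3\to\infty$. Write $A_k=A_{\{1,\ldots,k\}}$ and
\[
G_k=(A_k-z_k)^{-1},\qquad H_k=(A_{k-1}-z_k)^{-1},\qquad g_k=(1+x_k^\top H_kx_k)^{-1}.
\]
Lemma~\ref{lem:moment}, applied with $J=\{1,\ldots,k\}$, gives
\beq\label{gk}
\|g_k-g_*\|_2\lesssim\psi_k,\qquad k_0<k\leq p.
\eeq

\medskip\noindent
{\it Step 2: The increments.} Let $s_k=\sum_{a\leq k}v_ax_a$ and
\[
\Delta_k=s_k^\top G_ks_k+\omega^{-1}\sum_{a\leq k}v_a^2.
\]
Then $\Delta_{k_0}=0$, and we must bound $\Delta_p$. Put $u_k=H_ks_{k-1}$ and $\zeta_k=x_k^\top u_k$. The Sherman--Morrison formula and the resolvent identity $H_k-G_{k-1}=n^{-1}g_*H_kG_{k-1}$ give, respectively,
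\begin{align*}
s_k^\top G_ks_k&=s_{k-1}^\top H_ks_{k-1}+v_k^2-g_k(v_k-\zeta_k)^2,\\
s_{k-1}^\top H_ks_{k-1}&=s_{k-1}^\top G_{k-1}s_{k-1}+n^{-1}g_*\,u_k^\top u_k-n^{-2}g_*^2\,u_k^\top G_{k-1}u_k.
\end{align*}
Hence $\Delta_k-\Delta_{k-1}=d_k+e_k$, where
\[
d_k=g_*\bigl(2v_k\zeta_k-\zeta_k^2+n^{-1}u_k^\top u_k\bigr),\qquad
e_k=(g_*-g_k)(v_k-\zeta_k)^2-n^{-2}g_*^2\,u_k^\top G_{k-1}u_k.
\]
The vector $u_k$ depends only on $x_1,\ldots,x_{k-1}$. Also $\Pi u_k=u_k$, since $\Pi$ fixes $s_{k-1}$ and commutes with $H_k$. Thus $\Ex_k\zeta_k=0$ and $\Ex_k\zeta_k^2=n^{-1}u_k^\top u_k$, so the $d_k$ are martingale differences.

\medskip\noindent
{\it Step 3: Stopping.} Let $\ell$ be the first $k>k_0$ with $|\Delta_k|>\tau$, and let $\ell=p$ if there is none. The event $\{k\leq\ell\}$ is determined by $x_1,\ldots,x_{k-1}$. On this event, $u_k=(I+n^{-1}g_*H_k)G_{k-1}s_{k-1}$ satisfies
\[
\frac{|u_k|^2}n\lesssim\frac{|G_{k-1}s_{k-1}|^2}n=\frac{\im\,(s_{k-1}^\top G_{k-1}s_{k-1})}{n\eta_{k-1}}\leq\frac{|\Delta_{k-1}|+|\im\omega^{-1}|}{n\eta_k}\lesssim\psi_k^2,
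\]
and so $\Ex_k|\zeta_k|^4\lesssim\psi_k^4$ by \eqref{QF}. Using \eqref{gk} and the Cauchy--Schwarz inequality, we obtain
\[
\Ex\bigl[|d_k|^2\,1\{k\leq\ell\}\bigr]\lesssim v_k^2\psi_k^2+\psi_k^4,\qquad
\Ex\bigl[|e_k|\,1\{k\leq\ell\}\bigr]\lesssim v_k^2\psi_k+\psi_k^3.
\]
The first bounds sum over $k$ to $O((n\tau)^{-1})$, and the second to $O((n\tau)^{-1/2})$. By the orthogonality of martingale differences, $\Ex|\Delta_\ell|\lesssim(n\tau)^{-1/2}=o(\tau)$. Since $\ell<p$ implies $|\Delta_\ell|>\tau$, we have $\ell=p$ with probability $1-o(1)$. Therefore $\Delta_p=O_\Pb((n\tau)^{-1/2})$. \qed

\subsection{Proof of Proposition~\ref{prop}}

Choose $\tau\to0$ with $1\ll n^{2/3}\tau^2\ll t_{1-\beta}$, and let $z=E+\ii\eta$ be the point \eqref{point}. By \eqref{threshold}, which holds for every $\beta\to0$, we have $E<\hat T$ with probability $1-o(1)$. Since $(E-h_+)/\eta\to3/4$, Lemma~\ref{lem:edge} gives $E-\lambda_1(A)\geq(3/4-o_\Pb(1))\eta$. For $\lambda<E$,
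\[
\frac1{E-\lambda}=-\re\frac1{\lambda-z}+\frac\eta{E-\lambda}\,\im\frac1{\lambda-z}.
\]
With $s=s(\xi_K)$, the spectral theorem and Lemma~\ref{lem:spike} now yield
\[
s^\top(E-A)^{-1}s\leq\frac{\re\omega+\frac43\im\omega}{|\omega|^2}+o_\Pb(\tau)=\frac1{\sqrt{\gamma_n}}-\frac\tau{6\gamma_n}+o_\Pb(\tau).
\]
Along the subsequence, $\mu_K\leq\sqrt{\gamma_n}+o(\tau)$. So with probability $1-o(1)$ we have $\mu_Ks^\top(E-A)^{-1}s<1$, and $E-A-\mu_Kss^\top$ is positive definite. By \eqref{B} and interlacing, $\hat\lambda_K\leq\lambda_1(A+\mu_Kss^\top)<E<\hat T$. \qed

\end{document}
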